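# THE HARM OF TIGHTER BOUNDS UNDER OPTIMAL BRANCHING AND SEARCH IN BRANCH-AND-BOUND ALGORITHMS WITH DOMINANCE TEST

Claude

*Autonomous unpublished manuscript*

**Abstract** Ibaraki observed that a branch-and-bound algorithm with dominance test may decompose more partial problems after a bounding function is tightened. This paper asks whether the loss can be recovered by redesigning the branching and the search for the new bounds. The setting is 0-1 programming with branching on single variables, where every node undergoes the bound test and the usual row-wise dominance test against the nodes generated so far. The answer is negative. There are knapsack problems with $n$ items on which breadth-first search with the LP bound decomposes $O(n^3)$ nodes. After one facet-defining cardinality inequality is added to the LP, every choice of branching, search and upper bounding function decomposes $\Omega(2^{0.4n}/\sqrt n)$ nodes. On a related family, with the inequality present throughout, supplying the optimal value at the start has the same effect. On the other hand, if the weaker lower bound is consistent with dominance, the loss under optimal branching and search is at most a factor $\omega(\delta+1)/(\omega+\delta)$. Here $\omega$ is a width of the dominance relation, and $\delta$ is the number of decompositions the weaker bound needs to match the tighter one. This factor is asymptotically sharp as $\omega+\delta\to\infty$.

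## 1. Introduction

A branch-and-bound algorithm has two ways of discarding a partial problem. The *lower bound test* compares a lower bounding function $g$ with the best value supplied so far by an upper bounding function $u$. The *dominance test* looks for an already generated partial problem that is at least as promising. The rest of the algorithm consists of two kinds of choices: the *search* decides which partial problem is examined next, and the *branching* decides how it is decomposed.

Continuing the work in [8, 12], Ibaraki [9] showed that the two tests can interfere. A partial problem discarded by a tighter bound may have descendants that would have dominated others, so tightening $g$ or $u$ can increase the work. He also proved that, under a fixed heuristic search, this does not happen when the dominance relation is *consistent* with $g$. A related failure of optimality of A* with dominance pruning was studied by Torralba [17]. In integer programming without dominance test, Shah, Dey and Molinaro [16] showed that one cut can make the tree of full strong branching exponentially larger; see also [4].

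All these examples concern a prescribed branching structure or branching rule. Without dominance test the rule is indeed to blame. A tree that proves optimality with a weak bound also does so with a tight one, so the smallest tree never grows [16]. It is natural to ask whether Ibaraki's anomaly is of the same kind. *Can it be removed by choosing the branching and the search anew, in the best possible way, for the tighter bounds?* We know of no earlier treatment of this question.

Section 3 shows that it cannot, even for the 0-1 knapsack problem with the classical dominance relation of [15]. The tighter bound comes from the cardinality inequality of Martello and Toth [14], which is used together with dominance in leading knapsack codes [6, 13]. It turns a cubic number of decompositions into an exponential number, for every variable branching, every search and every $u$. Section 4 proves the corresponding result for upper bounding functions.

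Section 5 determines how large such a loss can be when the weaker bound is consistent. Relative to the LP bound, there is no loss if all constraints are equations, and one cover inequality loses at most a factor $n+1$. The inequality of Section 3 is a lifted cover inequality, so lifting can turn an at most linear loss into an exponential one.

Exponential lower bounds for knapsack algorithms with dominance are known [5, 11], but they concern problems that are hard for the whole class of algorithms considered. Our problems must be easy with the weaker bound. We borrow the counting argument of Jeroslow [10], and the use of powers of two to prevent dominance from Todd's example in [5]. The mechanism of the anomaly is Ibaraki's. Simulation of cuts by branching, which underlies the parameter $\delta$, is studied in [3].

## 2. Branch-and-Bound Algorithm

We specialize the algorithm of [9] for a single optimal solution to the problem

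$$P_0:\quad \text{minimize } cx\quad\text{subject to } Ax\le b,\ \ x\in\{0,1\}^n .$$

An equation is written as two rows of $A$. The bounds $0\le x\le 1$ are not counted among the rows.

A *partial problem* (or *node*) $P$ is obtained by fixing the variables in a set $F(P)$. Its *depth* is $|F(P)|$, and its optimal value is $f(P)$, with $f(P)=\infty$ if it is infeasible. The vector $x(P)$ has the fixed values on $F(P)$ and zeros elsewhere.

A *lower bounding function* $g$ satisfies $g\le f$ and does not decrease when further variables are fixed. It comes with a set $\mathscr G$ of *solved* nodes, which contains all nodes of depth $n$ and on which $g=f$. An *upper bounding function* satisfies $u\ge f$, with equality on $\mathscr G$. We write $u=\infty$ if $u$ is infinite outside $\mathscr G$.

The optimal value of the LP relaxation is denoted by $g_{\rm LP}$. For this bound, with or without added valid inequalities, $\mathscr G$ consists of the nodes whose LP is infeasible or has an integral optimal solution.

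We say that $Q$ *dominates* $P$, written $QDP$, if

$$F(Q)=F(P),\qquad cx(Q)\le cx(P),\qquad Ax(Q)\le Ax(P),$$

where, if equality holds throughout, $x(Q)$ must also be lexicographically at most $x(P)$. This is a partial order. Added inequalities change only $g$, never $D$. The comparison depends only on $x(Q)-x(P)$, so

(2.1) $\quad QDP$ is preserved when the same further variables are fixed to the same values in both.

We call $g$ *consistent* if $QDP$ implies $g(Q)\le g(P)$. The bound $g_{\rm LP}$ is consistent, because adding $x(Q)-x(P)$ to an LP solution of $P$ gives an LP solution of $Q$ of no greater cost.

**Branch-and-bound algorithm**

A1 (Initialize): Generate $P_0$, make it active, and set $z\leftarrow\infty$.

A2 (Search): If no node is active, halt. Otherwise select an active node $P$, make it inactive, and set $z\leftarrow\min[z,u(P)]$.

A3 (Test by $\mathscr G$): If $P\in\mathscr G$, terminate $P$ and go to A2.

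A4 (Lower bound test): If $g(P)\ge z$, terminate $P$ and go to A2.

A5 (Dominance test): If a generated node other than $P$ dominates $P$, terminate $P$ and go to A2.

A6 (Decompose): Choose a variable not in $F(P)$. Generate the two sons that fix it, make them active, and go to A2. □

A *run* is an execution with arbitrary choices in A2 and A6. The quantity studied in this paper is

$$T^*(g,u)=\text{the least number of nodes decomposed in any run with } g \text{ and } u.$$

A node terminated in A3 or A4 is said to be *terminated by bounding*. For such a node $P$,

$$g(P)\ge z\ge f(P_0)\quad\text{from then on.}\tag{2.2}$$

Since different nodes may branch on different variables, we check that every run ends with $z=f(P_0)$. This is clear if $P_0$ is infeasible. Otherwise choose an optimal solution $x^*$ that minimizes the sum of the entries of $Ax^*$ and, subject to this, is lexicographically least. No node $P$ containing $x^*$ is dominated by a node $Q\ne P$, since $x^*-x(P)+x(Q)$ would contradict the choice. Hence the leaf containing $x^*$ is terminated by bounding, and (2.2) gives $z=f(P_0)$.

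An *ordered breadth-first run* fixes the variables in the same order along every path and always selects an active node of least depth. In such a run all nodes of one depth are generated before any of them is selected. Decomposed nodes of equal depth are therefore pairwise incomparable.

Call a partial problem *minimal* if no other partial problem dominates it. The next lemma is a breadth-first analogue of Lemma 4.2 of [9].

**Lemma 2.1.** The following hold in an ordered breadth-first run.

(i) A minimal partial problem that fixes an initial segment of the order is generated, unless one of its proper ancestors is terminated by bounding.

(ii) If $g$ is consistent, every decomposed node is minimal.

**Proof.** By (2.1), the ancestors of a minimal problem are minimal, so A5 terminates none of them. This proves (i).

Suppose that a selected node $P$ is not minimal, and take a minimal $Q\ne P$ with $QDP$. If $Q$ is generated, $P$ is terminated in A5 at the latest. Otherwise a proper ancestor $R$ of $Q$ has been terminated by bounding. Then $z\le g(R)\le g(Q)\le g(P)$, and $P$ is terminated. □

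## 3. Harm of Lower Bounding Functions

We state knapsack problems in the usual form, maximizing the profit $px$ subject to $wx\le W$. Thus $c=-p$, and $U=-g$ is an upper bound on the profit. An item fixed at 1 is called *packed*, and $w(P)$ and $p(P)$ are totals over the items packed in $P$.

For an integer $q\ge2$ let

$$E=4^q,\qquad \Gamma=3qE,\qquad M=32q^2\,\Gamma,\qquad W=M\left(2q^2-\tfrac12\right).$$

The problem $K_q$ has capacity $W$ and the following $n=5q-2$ items, listed in order of nonincreasing profit per unit weight. The *size* $\sigma$ is used only in the analysis.

| Items | Number | Size | Weight | Profit |
|---|---|---|---|---|
| light | $2q$ | $q$ | $Mq$ | $Mq+E$ |
| heavy | $q-1$ | $q+1$ | $M(q+1)$ | $M(q+1)+E$ |
| marked, $i=1,\dots,2q-1$ | $2q-1$ | $q+1$ | $M(q+1)+2^i$ | $M(q+1)+2^i$ |

All data are integers of $O(n)$ bits. Since $(3q-1)E+\sum_{i=1}^{2q-1}2^i<\Gamma$, every selection $X$ of items, possibly fractional, satisfies

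$$M\sigma(X)\le w(X)\le p(X)<M\sigma(X)+\Gamma .\tag{3.1}$$

As $\Gamma<M/2$, a set of items fits if and only if its size is at most $2q^2-1$. Its profit is then less than $W-M/2+\Gamma$, and hence less than $W$.

If $QDP$, then

$$M\sigma(Q)\le w(Q)\le w(P)<M\sigma(P)+\Gamma,\qquad M\sigma(P)\le p(P)\le p(Q)<M\sigma(Q)+\Gamma .$$

The two sizes thus differ by less than $1/2$, so

$$QDP\ \text{ implies }\ \sigma(Q)=\sigma(P).\tag{3.2}$$

We use two *exchanges*. Suppose that $P$ fixes all light and heavy items, and packs $t$ light items, $h$ heavy items and at least one marked item.

(E1) If $h<q-1$, replace a marked item by a heavy item.

(E2) If $h=q-1$ and $t\le q-1$, replace all heavy items and one marked item by $q+1$ light items.

Each exchange preserves the size and lowers the weight. Each also raises the profit, because $2^i<E$. The resulting partial problem therefore dominates $P$.

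The light items form a minimal cover. Extending its cover inequality to the heavier items [1] gives the *cardinality inequality*

$$\sum_{j=1}^n x_j\le 2q-1 .\tag{3.3}$$

It cuts off the LP optimum of $K_q$, which consists of $2q-1/(2q)$ light items. It also defines a facet of the knapsack polytope. Indeed, it is tight at the $2q$ sets of $2q-1$ light items. For each other item, it is tight at a set consisting of that item and $2q-2$ light items, which has size $2q^2-q+1\le 2q^2-1$. These sets give $n$ linearly independent vectors.

Let $g_{\rm card}$ be the LP bound with (3.3) added.

**Lemma 3.1.** Consider a run on $K_q$ with $g_{\rm card}$ in which no node packing $q$ or more light items is decomposed. Then at least $\binom{2q}{q}-1$ nodes are decomposed.

**Proof.** Call a node *plain* if

- every fixed heavy item is at 1,
- every fixed item that is neither heavy nor marked is at 0, and
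- at most $q-1$ marked items are fixed at 1, and at most $q-1$ are fixed at 0.

We show that every generated plain node $P$ is decomposed.

(a) *$P$ is not terminated by bounding.* Take all heavy items and $q-1$ marked items that are not fixed at 0, including those packed in $P$. This set has size $2q^2-2$, so it fits. A further marked item is free, and a proper fraction of it fills the knapsack exactly. This LP solution satisfies (3.3) and has profit at least $W$. Hence $U(P)$ exceeds the optimal profit of $K_q$.

(b) *$P$ is not terminated by dominance.* Let $Q$ be a generated node with $QDP$, and let $t$ be its number of light items. By hypothesis $t\le q$. By (3.2), $\sigma(Q)=\sigma(P)$, which is a multiple of $q+1$. Since $\sigma(Q)\equiv -t \pmod{q+1}$, we obtain $t=0$.

For both nodes, $p-w$ is now $E$ times the number of packed heavy items. Dominance gives $p(Q)-w(Q)\ge p(P)-w(P)$. As $P$ packs every heavy item in $F(P)$, so does $Q$. The two nodes then pack equally many marked items. Since profit equals weight on these items, dominance forces their sums of the numbers $2^i$ to be equal. Hence $Q=P$.

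Now take any 0-1 string with at most $q-1$ ones and at most $q-1$ zeros, and walk down from the root. At a node decomposed on a marked item, follow the next letter of the string, or stop if none is left. At a node decomposed on a heavy item take the son with value 1, and at any other node take the son with value 0.

Every node met is plain and hence decomposed, so the walk ends by stopping at a decomposed node. Different strings lead to different nodes. The number of strings is

$$\sum_{i=0}^{q-1}\sum_{j=0}^{q-1}\binom{i+j}{i}=\binom{2q}{q}-1.\qquad\square$$

**Theorem 3.2.** The following hold on $K_q$ for every upper bounding function.

(i) With $g_{\rm LP}$, or with any consistent $g\ge g_{\rm LP}$, the ordered breadth-first run in the listed order decomposes at most $10q^3$ nodes.

(ii) With $g_{\rm card}$, every run decomposes at least $\binom{2q}{q}-1=\Omega(2^{0.4n}/\sqrt n)$ nodes.

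**Proof.** (i) A decomposed node fits, and it is minimal by Lemma 2.1. Suppose that it packs a marked item, together with $t$ light and $h$ heavy items. If $h<q-1$, (E1) applies. If $h=q-1$, then $tq+q(q+1)\le 2q^2-1$ gives $t\le q-2$, and (E2) applies. Both cases contradict minimality.

A decomposed node therefore packs only $t\le 2q-1$ light and $h\le q-1$ heavy items. Nodes of equal depth with the same $(t,h)$ are comparable. Hence at most $2q^2$ nodes are decomposed at each of the depths $0,\dots,5q-3$.

(ii) Let $P$ pack at least $q$ light items. Every $x\in[0,1]^n$ that agrees with $P$ and satisfies (3.3) has

$$\sigma(x)\le (q+1)(2q-1)-q=2q^2-1,\tag{3.4}$$

and thus $wx<W$ by (3.1). The knapsack constraint is therefore redundant in the LP of $P$. The remaining constraints define an empty or integral polytope, so $P\in\mathscr G$ and $P$ is not decomposed. Lemma 3.1 now applies. □

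The inequality does harm because it solves the nodes with $q$ light items outright. Their descendants with $q+1$ light items, which exchange (E2) needs as dominators, then cannot be generated under any branching.

**Remark.** Let $g_{\rm loc}$ be the LP bound in which the cardinality inequality is recomputed at each node, from its free items and residual capacity. A larger residual capacity only relaxes that inequality, so $g_{\rm loc}$ is consistent. Along the chain $g_{\rm LP}\le g_{\rm card}\le g_{\rm loc}$, the value of $T^*$ on $K_q$ is thus polynomial, then exponential, then polynomial again.

## 4. Harm of Upper Bounding Functions

We now keep $g_{\rm card}$ fixed and vary $u$. Let $K_q^+$ be obtained by appending two items $e$ and $d$ to $K_q$, in this order:

$$w(e)=M\left(q+\tfrac12\right),\quad p(e)=w(e)-\Gamma,\qquad w(d)=W,\quad p(d)=W-M/4 .$$

Both are heavier than a light item, so (3.3), taken over all $5q$ items, remains valid. We give $e$ the size $q+\frac12$. Selections without $d$ still satisfy $M\sigma\le w$ and $p<M\sigma+\Gamma$.

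The feasible solutions are of four kinds.

1. Those with neither $d$ nor $e$ have profit less than $W-M/2+\Gamma<W-M/4$.
2. The item $d$ alone has profit $W-M/4$.
3. Those with $e$ and other items of total size at most $2q^2-q-2$ have profit less than $W-M$.
4. Those with $e$ and other items of total size exactly $2q^2-q-1$ contain no marked item, since they would otherwise be overweight. Reducing the size modulo $q$ shows that they contain $q-1$ heavy items, and hence $q-1$ light items.

Solutions of the fourth kind have profit $p^*=W-\Gamma+(2q-2)E$. Therefore

$$W-M/4<W-\Gamma<p^*<W,\tag{4.1}$$

and these are the only solutions with profit greater than $W-M/4$.

**Theorem 4.1.** The following hold on $K_q^+$ with $g_{\rm card}$.

(i) If $u=\infty$, the ordered breadth-first run in the listed order decomposes at most $21q^3$ nodes.

(ii) If $u(P_0)=f(P_0)$, every run decomposes at least $\binom{2q}{q}-1$ nodes.

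**Proof.** (i) Call a node *early* if its depth is at most $5q-3$, so that $e$, $d$ and the last marked item are free. Call an early node *open* if it fits and packs at most $2q-2$ items. An early node that is not open has an empty LP region or a single integral LP solution, of the first kind above. It therefore lies in $\mathscr G$.

Let $P$ be open. Take its packed items, or the last marked item if there are none, and fill the knapsack with a fraction of $d$. This satisfies (3.3) and shows that $U(P)>W-M/4$.

If $P$ were in $\mathscr G$, its LP would thus have an optimal solution of the fourth kind. Replacing $e$ by an equally heavy fraction of the last marked item would keep this solution LP feasible and raise its profit by $\Gamma$, a contradiction. Hence $P\notin\mathscr G$.

While early nodes are being selected, the incumbent profit consequently stays below $W-M/4$. No open node is terminated by bounding.

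At a given early depth, let $N(t,h)$ be the lexicographically least partial problem that packs $t$ light items, $h$ heavy items and nothing else. It is minimal. Indeed, a dominator has the same size by (3.2), and it has no marked item because it is no heavier. The size $tq+h(q+1)$ determines $h\le q-1$ modulo $q$, and then determines $t$. By Lemma 2.1(i), $N(t,h)$ is generated whenever it is open.

Consider a decomposed early node that packs exactly one marked item, together with $t$ light and $h$ heavy items. It is open, so $t+h\le 2q-3$.

- If $h<q-1$, it is dominated by the open node $N(t,h+1)$, by (E1).
- If $h=q-1$ and $t\le q-3$, it is dominated by the open node $N(t+q+1,0)$, by (E2).

Both cases are impossible, so $(t,h)=(q-2,q-1)$. Such a node already packs $2q-2$ items. It follows that no early node packing two or more marked items is decomposed.

Decomposed nodes of equal depth are incomparable. Each early depth therefore has at most $(2q-1)q$ of them without a marked item and at most $2q-1$ with one, making at most $3q^2$. The two further depths at which decomposition is possible contribute at most $(2+4)\cdot3q^2$. The total is at most $3q^2(5q+4)\le 21q^3$.

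(ii) Let $P$ pack at least $q$ light items, and let $x$ be an LP solution of $P$. Let $\sigma$ be the size of $x$ without $d$, and put $Y=W-M\sigma$. The estimate (3.4) still holds for $\sigma$, so $Y\ge M/2$. The knapsack constraint gives $x_d\le Y/W$. Using $W<2q^2M$ and $M=32q^2\Gamma$, we obtain

$$px<M\sigma+\Gamma+\frac YW\left(W-\frac M4\right)=W+\Gamma-\frac{MY}{4W}<W+\Gamma-\frac{M}{16q^2}=W-\Gamma<p^* .\tag{4.2}$$

The incumbent profit is $p^*$ from the first step on, so $P$ is terminated by bounding.

It remains to see that Lemma 3.1 holds for $K_q^+$. Part (a) of its proof is unchanged, since $p^*<W$. In part (b), $Q$ cannot pack $d$, because $w(Q)\le w(P)<W$. The inequalities preceding (3.2) still show that $\sigma(Q)$ differs from the integer $\sigma(P)$ by less than $1/2$, so $Q$ cannot pack $e$ either. The rest of the proof is the same. □

**Remark.** Under best-bound search, tightening $u$ is harmless [9, Theorem 5.2]. There is no conflict, because best-bound search is exponential on $K_q^+$ with $g_{\rm card}$ even for $u=\infty$. Until the incumbent is optimal, some active node contains the solution $x^*$ of Section 2. By (4.2), no node with $q$ light items is selected before then, and none is decomposed afterwards.

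## 5. Extent of the Harm

Let $g_1\ge g_2$. Two parameters control how much larger $T^*$ can be with $g_1$ than with $g_2$.

The *width* is the largest number of pairwise incomparable partial problems with $g_2<\infty$ that are dominated by one common partial problem.

The *distance* is the least $\delta$ with the following property. Every partial problem $Q$ is the root of a tree of at most $\delta$ decompositions whose leaves $R$ all satisfy $g_2(R)\ge g_1(Q)$. It is finite, since the complete tree has this property.

Unlike Theorems 3.3 and 4.3 of [9], whose proofs use the consistency of the tighter function, the next theorem assumes consistency of the weaker one only.

**Theorem 5.1.** Let $g_2$ be consistent, $g_1\ge g_2$ and $u_1\le u_2$. Suppose that the width is at most $\omega$, where $\omega\ge1$, and that the distance is at most $\delta$. Then

$$T^*(g_1,u_1)\ \le\ \frac{\omega(\delta+1)}{\omega+\delta}\;T^*(g_2,u_2).\tag{5.1}$$

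The factor in (5.1) lies between $1$ and $\min\{\omega,\delta+1\}$.

**Proof.** Fix a *reference run* with $(g_2,u_2)$ that decomposes $T=T^*(g_2,u_2)$ nodes. Let $\mathscr N$ and $\mathscr D$ be its sets of generated and decomposed nodes, and write $z^*=f(P_0)$. We construct the beginning of a run with $(g_1,u_1)$ and then complete it in two ways.

*The beginning.* Go through $\mathscr D$ in the order of the reference run. Select each of these nodes that has been generated in the new run. If it is not terminated, decompose it as the reference run does. Nodes outside $\mathscr D$ are left active.

At each step, the generated nodes are among those present at the corresponding step of the reference run. Hence no node is terminated in A5.

Let $t$ be the number of decompositions made, and let $\mathscr N_1\subset\mathscr N$ be the set of nodes generated. Call the nodes of $\mathscr N\setminus\mathscr N_1$ *lost*. Every lost node $Q$ has an ancestor that was terminated by bounding in the new run. By (2.2),

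$$g_1(Q)\ge z\ge z^*\qquad\text{for every lost } Q.\tag{5.2}$$

Next we make the incumbent optimal. If $z^*=\infty$ it already is. Otherwise some $P^*\in\mathscr N$ has $u_2(P^*)=z^*$. If $P^*$ has been selected in the new run, then $z=z^*$ because $u_1\le u_2$. If $P^*$ is lost, then $z\le g_1(P^*)\le z^*$ by (5.2). In the remaining case $P^*$ is active, and both completions select it first. All tests in the completions are therefore made with $z=z^*$.

Every active node $P$ is a leaf of the reference run. If it was terminated there by bounding, then $g_1(P)\ge g_2(P)\ge z^*$, and it will be terminated again. The same is true if another node of $\mathscr N_1$ dominates it. Only active nodes dominated by lost nodes can cause further decompositions.

If $t=T$, no node is lost, and (5.1) follows. Assume therefore that $t<T$. Then some node of $\mathscr D\cap\mathscr N_1$ has been terminated. Since the present tree has $t+1$ leaves,

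$$\text{at most } t \text{ nodes are active, and }\ |\mathscr D\setminus\mathscr N_1|\le T-t-1 .\tag{5.3}$$

*First completion.* Let the active node $P$ be dominated by a lost node $Q$. Take the tree for $Q$ given by the definition of distance, and make the same decompositions below $P$ as far as the tests permit. By (2.1), each leaf $R'$ of the full copy is dominated by the corresponding leaf $R$ below $Q$. Consistency and (5.2) give

$$g_1(R')\ge g_2(R')\ge g_2(R)\ge g_1(Q)\ge z^*,$$

so $R'$ is terminated if it is reached. By (5.3),

$$T^*(g_1,u_1)\le(\delta+1)\,t .\tag{5.4}$$

*Second completion.* Apart from $P^*$, always select an active node of least depth. We maintain the property that every generated node is dominated by a node of $\mathscr N$. It holds initially, since $D$ is reflexive.

Suppose that a selected node $P$ is not terminated. Choose $Q\in\mathscr N$ with $QDP$ such that no other node of $\mathscr N$ dominates $Q$. Since

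$$g_2(Q)\le g_2(P)\le g_1(P)<z^*,$$

the reference run did not terminate $Q$ by bounding. Nor did it terminate $Q$ by dominance. Hence $Q\in\mathscr D$.

Moreover $Q\notin\mathscr N_1$. Otherwise either $Q\ne P$, and A5 would terminate $P$, or $Q=P$, and $P$ would have been selected in the beginning.

Decompose $P$ on the variable used at $Q$, and charge this decomposition to $Q$. By (2.1), the sons of $P$ are dominated by the sons of $Q$, so the property is maintained.

The nodes other than $P^*$ that are charged to one $Q$ have the same depth. All of them are generated before any of them is selected, so they are pairwise incomparable. They have finite $g_2$ and are dominated by $Q$, so there are at most $\omega$ of them. By (5.3),

$$T^*(g_1,u_1)\le t+1+\omega(T-t-1)\le t+\omega(T-t).\tag{5.5}$$

Multiply (5.4) by $\omega-1$ and (5.5) by $\delta+1$, and add. The terms in $t$ cancel, leaving $(\omega+\delta)\,T^*(g_1,u_1)\le\omega(\delta+1)\,T$. □

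**Corollary 5.2.** Let $g_1\ge g_{\rm LP}$ and $u_1\le u_2$. Then $T^*(g_1,u_1)\le\rho\,T^*(g_{\rm LP},u_2)$ holds with the following values of $\rho$.

(i) $\rho=1$, if all constraints of $P_0$ are equations.

(ii) $\rho=2$, if $g_1$ is obtained by adding lift-and-project cuts [2] for one variable $x_j$, that is, inequalities valid for the LP relaxation of $P_0$ both with $x_j=0$ and with $x_j=1$.

(iii) $\rho=|C|+1$, if $g_1$ is obtained by adding one cover inequality $\sum_{j\in C}x_j\le|C|-1$ of a row with nonnegative coefficients.

**Proof.** (i) Nodes with a common dominator have the same fixed set and the same vector $Ax(\cdot)$. They are totally ordered by cost and the lexicographic rule, so the width is at most 1.

(ii) Once $x_j$ is fixed, the cuts are redundant and $g_{\rm LP}=g_1$. The distance is at most 1.

(iii) Decompose on the free variables of $C$ in turn, always continuing with the son that has value 1. At each leaf, either a variable of $C$ is 0 and the inequality is redundant, or the LP is infeasible. Thus $g_{\rm LP}=g_1$ at every leaf, and the distance is at most $|C|$. □

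In particular, on $K_q$ the cover inequality of the light items leaves $T^*\le(2q+1)\cdot10q^3$, whereas its lifting (3.3) makes $T^*$ exponential.

The next theorem shows that the factor in (5.1) is attained up to a factor $1-o(1)$ as $\omega+\delta\to\infty$, however the two parameters are related.

**Theorem 5.3.** For all integers $\omega,\delta\ge1$ there are an infeasible 0-1 program and one valid inequality with the following properties. Let $g_2=g_{\rm LP}$, and let $g_1$ be the LP bound with the inequality added. Then the width is at most $\omega$, the distance is at most $\delta$, and

$$T^*(g_1,\infty)\ge\omega(\delta+1)-1,\qquad T^*(g_2,\infty)\le\omega+\delta+3\sqrt{2\omega}+7 .$$

**Proof.** Let $m$ be the least integer with $\binom m2\ge\omega$. Then $m<\sqrt{2\omega}+2$ and $\binom m2\le\omega+m-2$. Let $B$ be the $\omega$-th smallest of the numbers $2^i+2^j$ with $1\le i<j\le m$. Call $\{i,j\}$ *admissible* if $2^i+2^j\le B$, and put $L=2^{\delta+1}$.

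The variables are $y_1,y_2,x_1,\dots,x_m,v_1,\dots,v_\delta$. With

$$S=y_1+y_2+\sum_i x_i,\qquad X=\sum_i2^ix_i,\qquad V=\sum_k2^kv_k,$$

the program is

$$\begin{aligned}&\text{minimize}&&-2^{m+1}y_1-X\\&\text{subject to}&&y_1=y_2,\qquad \tfrac32\le S\le2,\qquad X\le B,\\&&&-L(2-S)\le V-1\le L(2-S).\end{aligned}$$

An integral solution would have $S=2$ and $V=1$. As $V$ is even, there is none. Thus $z=\infty$ throughout, and a node is terminated by bounding exactly when its LP is infeasible. The added inequality is

$$y_1+y_2\le2-1/L.\tag{5.6}$$

*Distance.* Decompose on the free $v_k$ in turn, continuing with the son that has value 0. At every leaf, either some $v_k$ is 1 or all $v_k$ are fixed. Every LP solution there has $|V-1|\ge1$, hence $S\le2-1/L$, and so satisfies (5.6). The distance is therefore at most $\delta$.

*Width.* Let $QDP$ and $Q\ne P$. The rows force $x(Q)$ and $x(P)$ to have the same values of $y_1-y_2$, $S$ and $V$, and hence the same $v$-part. If they had the same $y_1$, the row $X\le B$ and the objective would force equal $X$, and then $Q=P$.

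So one of them has $y=(1,1)$ and the other has $y=(0,0)$. Since $X<2^{m+1}$, the objective shows that $Q$ is the former. If the LP of $P$ is feasible, then $S\le2$ implies that $Q$ has no $x_i$ at 1 and that $P$ has exactly an admissible pair at 1. Hence a node properly dominates at most $\omega$ nodes with finite $g_2$, and the width is at most $\omega$.

*The run with $g_2$.* Use the ordered breadth-first run in the order $y,x,v$. Decomposed nodes are LP feasible, and they are minimal by Lemma 2.1. There are at most three of depth less than 2. Those with $y=(1,1)$ have no other variable at 1, so there are at most $m+\delta$ of them.

A node with $y=(0,0)$ and two $x_i$ at 1 is not minimal, since moving these two ones to $y$ gives a dominator. A decomposed node with $y=(0,0)$ therefore has at most one $x_i$ at 1. Because $S\ge3/2$, it also has a free $x_i$. There are at most $\sum_{j=0}^{m-1}(j+1)=\binom m2+m$ such nodes. The total is at most

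$$3+\delta+2m+\binom m2\le\omega+\delta+3m+1,$$

which gives the stated bound.

*Runs with $g_1$.* By (5.6) and $y_1=y_2$, a node with $y_1=1$ or $y_2=1$ is LP infeasible. No node with $y=(1,1)$ is ever generated, so A5 never terminates a node. All leaves are therefore LP infeasible.

Consider the $\omega(\delta+1)$ 0-1 points $\xi$ in which $y=0$, $x$ is the indicator of an admissible pair, and $v$ is zero or a unit vector. Let $R$ be the leaf whose fixed values agree with $\xi$.

- If some $x_i$ equal to 1 in $\xi$ were free in $R$, lowering it to $1/2$ would give an LP solution of $R$. Indeed, then $S=3/2$ and $|V-1|\le L/2$.
- If some $v_k$ equal to 1 in $\xi$ were free in $R$, lowering it to $2^{-k}$ would give an LP solution, with $S=2$ and $V=1$.

Hence $x(R)=\xi$, and different points have different leaves. The tree has at least $\omega(\delta+1)$ leaves, and so at least $\omega(\delta+1)-1$ decompositions. □

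Table 1 collects the results of Sections 3–5.

**Table 1.** Growth of $T^*$ when the bounds are tightened.

| Change of bounds | Problems | Factor | Result |
|---|---|---|---|
| Cardinality inequality added to the LP | knapsack | can be $2^{\Omega(n)}$ | 3.2 |
| Optimal value supplied, with $g_{\rm card}$ | knapsack | can be $2^{\Omega(n)}$ | 4.1 |
| Any tightening of a consistent $g_2$ | all | at most $\omega(\delta+1)/(\omega+\delta)$, asymptotically sharp | 5.1, 5.3 |
| Any tightening of $g_{\rm LP}$ | equations only | at most 1 | 5.2 |
| Lift-and-project cuts for one variable added to the LP | all | at most 2 | 5.2 |
| One cover inequality on $k$ variables added to the LP | all | at most $k+1$ | 5.2 |

## 6. Further Comments

The lower bounds use two features of the model in [9]. First, the tests are compulsory. An algorithm allowed to decompose nodes that it has already solved or bounded could simply imitate the run with the weaker bound. Second, a dominating node must have been generated. Procedures that find a dominator by solving an auxiliary problem, such as that of Fischetti and Toth [7], are not covered. Nor do we make any claim about the codes in [6, 13], which contain further devices such as divisibility bounds.

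Including the added inequality among the rows that define $D$ does not help on $K_q$. Part (b) of the proof of Lemma 3.1 uses only the comparison of weights and profits, so Theorem 3.2(ii) remains true.

The large coefficients of $K_q$ cannot be avoided. In a knapsack problem with positive integer weights, incomparable nodes with the same fixed set have different weights. The width is therefore at most $W+1$.

Three questions remain open. We do not know the exact worst-case factor for fixed small $\omega$ and $\delta$. We do not know whether an exponential loss is possible when branching on general disjunctions is allowed. Finally, Ibaraki [9] reports that the anomaly is very rare in practice, and a proof of this for random or randomly perturbed problems would complement the worst-case results given here.
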